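# Unbiased Offline Evaluation of Contextual-bandit Algorithms under High-dimensional Linear Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation algorithms that learn from clicks are often tested on logs before they meet users. The replay method of Li, Chu, Langford and Wang reproduces the exact distribution of a $T$-trial run of any such algorithm, but it consumes $KT$ uniformly randomized events when there are $K$ arms. A fitted click model removes the dependence on $K$ and gives up exactness. We show that, when click probabilities are linear in $d$ features and bounded away from $0$ and $1$, exactness can be kept. Our evaluator works with any fixed logging policy whose features span the space, even an unknown or deterministic one. It reads $O(T+\Lambda+B\ln^2(2B))$ events, where $\Lambda$ is the top eigenvalue of the run's Gram matrix relative to the logged second-moment matrix and $B$ is the largest leverage. The bound holds for every $T$, with a constant free of both $K$ and $d$. For random features it is $O(T\ln K+d\ln^2 d)$. Once $T\ge B\ln^2(2B)$ and contexts are nonconstant, no exact evaluator does better by more than a constant factor, for any algorithm and any interior instance. The exponent of $B$ in the additive term is also optimal.

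## 1 Introduction

A news portal learns whether a visitor likes an article only by displaying it. Its logs therefore say nothing directly about the articles that were not shown. This is an obstacle when a new *learning* algorithm is to be tested offline, because each choice of the algorithm depends on the feedback to its earlier choices.

Li, Chu, Langford and Wang [12, Theorem 1] overcame this obstacle for logs in which one of $K$ arms is chosen uniformly at random. Their replay evaluator keeps an event when the logged arm agrees with the algorithm's choice. The retained history has exactly the online distribution. A run of $T$ trials reads $KT$ events on average, and at most $2K(T+\ln(1/\delta))$ with probability $1-\delta$. They asked whether the structure of a problem can spare us from exploring all arms, and whether non-random logs can be used.

Some structure is necessary, since order $KT$ cannot be improved in general (Section 3.2). We assume the linear click model that underlies LinUCB [11]. It has two obvious uses, and neither is satisfactory. Simulating from fitted coefficients gives the wrong distribution even when the model is correct. Manufacturing each required click from its own batch of events can be exact, but it typically costs order $d$ events per click.

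This paper makes two contributions. The first is an exact evaluator that lets all $T$ trials share the same events. The factor $K$ is replaced by an eigenvalue ratio, and the dimension enters the resulting bound additively (Theorem 3 and Corollary 4). The second is a pair of lower bounds. The eigenvalue term is necessary instance by instance (Theorem 5), and the additive term cannot be reduced by a power (Example 6).

**Related Work.** Replay first appeared in [11]. Dudík et al. [5] extend it to nonuniform logs by rejection sampling and gain efficiency by accepting bias. Nicol et al. [18] reuse events by bootstrapping, which also gives up exactness. The evaluators of Mandel et al. [16] store events for later use, but they need logged payoffs of the arms that are played. Praharaj et al. [19] obtain asymptotic confidence intervals from a fitted simulator. Linear structure has been used to estimate the *value* of a *fixed* policy [4, 20]. Here the target is the whole distribution of an adaptive run.

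Exact sampling with an unknown parameter is the subject of Bernoulli factories [7, 8, 17]. The closest general result is that of Z. Li and Liu [13], who reproduce one sequential experiment exactly from another at a rate given by ratios of Kullback–Leibler divergences. That is a first-order rate for a fixed set of states. Our bounds are uniform over a continuum of parameters whose dimension may be nearly as large as $T$. Example 6 shows that divergence ratios alone do not determine the cost in high dimension.

We borrow several tools. Splitting a Gaussian statistic into independent parts is classical [6, 10]. Approximate maps from non-Gaussian to Gaussian observations appear in [2, 14]. We also use Poisson coins [1], squeezed rejection sampling [3], coins made from bounded unbiased estimators [9], and matrix supermartingales [21]. To our knowledge, the new ingredients are the exact conversion in Lemma 2 and the recursion built on it.

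## 2 Contextual Bandit Problems

### 2.1 Notation

In trial $t$, a context $x_t$ is drawn independently from an unknown distribution. An algorithm $\mathsf A$, possibly randomized, chooses an arm $a_t$ from $x_t$ and the history $h_{t-1}$. It receives a payoff $r_t\in\{0,1\}$, and $(x_t,a_t,r_t)$ is appended to the history. We assume that, given the past,

$$\Pr(r_t=1\mid x_t=x,\ a_t=a)=\theta^\top\phi(x,a)\in[\epsilon,1-\epsilon]\qquad\text{for all }x,a. \tag{1}$$

The feature map $\phi$, with values in $\mathbb R^d$, and the margin $\epsilon\in(0,1/4]$ are known. The vector $\theta$ is unknown. Let $\Theta$ be the set of vectors allowed by (1), and put

$$\kappa=\epsilon^{-2}\ln(1/\epsilon).$$

The log is an i.i.d. stream of events $(x,a,r)$ from the same world, with arms chosen by a fixed policy. We write $\psi$ for the feature vector of a logged event and $\phi_t$ for $\phi(x_t,a_t)$. Define

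$$\Sigma=\mathbf E[\psi\psi^\top],\qquad B=\sup_{x,a}\phi(x,a)^\top\Sigma^{-1}\phi(x,a),\qquad \Lambda=\lambda_{\max}\Big(\Sigma^{-1/2}\sum_{t=1}^T\phi_t\phi_t^\top\,\Sigma^{-1/2}\Big).$$

We assume that $\Sigma$ is invertible and $B<\infty$. Taking traces gives $d\le B$ and $\Lambda\le BT$. The quantity $\Lambda$ depends on the run. It is the number of logged events whose expected Gram matrix just dominates the Gram matrix of that run.

An *evaluator* reads the log in order, may use its own randomness, and stops after $L$ events. It is *exact* if, for all worlds and logs as above, it stops almost surely and outputs a history with the online distribution of $h_T$. Every integrable statistic of its output, including the per-trial payoff, is then unbiased.

Throughout, $C$ denotes a universal constant that may change between occurrences. A *sign* is a $\pm1$-valued random variable. A random variable $N\ge0$ has *scale* $b\ge1$ if $\mathbf Ee^{N/b}\le2$.

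### 2.2 An Existing Matrix Inequality

Let $X_i$ be adapted and $A_i$ predictable symmetric $d\times d$ matrices with $\mathbf E[e^{X_i}\mid\mathcal F_{i-1}]\preceq I+A_i$. Then

$$\Pr\Big(\exists n:\ \lambda_{\max}\Big(\sum_{i\le n}(X_i-A_i)\Big)\ge s\Big)\le de^{-s}. \tag{2}$$

This is Tropp's supermartingale bound [21]. Indeed, Lieb's concavity theorem gives $\mathbf E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\ln\mathbf Ee^X)$ for fixed $Y$, and $\ln\mathbf Ee^X\preceq\mathbf Ee^X-I$. Hence $\operatorname{tr}\exp\sum_{i\le n}(X_i-A_i)$ is a nonnegative supermartingale starting at $d$, and Ville's inequality applies.

We use (2) with two consequences of convexity. If $|v|^2\le B$ and $u\ge0$, then

$$e^{uvv^\top/B}\preceq I+(e^u-1)\frac{vv^\top}{B},\qquad e^{-vv^\top/B}\preceq I-\frac{vv^\top}{2B}. \tag{3}$$

## 3 Unbiased Offline Evaluation

If payoffs had standard Gaussian noise, the task would be easy. We could pool the log in its sufficient statistic and split off an independent payoff at any feature vector $\phi$, at the price of subtracting $\phi\phi^\top$ from the pool's Gram matrix.

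The difficulty is that the log contains clicks. The distribution of anything computed from one click is affine in its probability, so one click cannot be turned into a Gaussian with a proportional mean. Nor can we wait for more clicks at the same feature vector, which may never recur.

Our solution is recursive. One click *can* be turned into an exact Gaussian with a weak signal if, with small probability, we may borrow a few other such Gaussians. These come from a second pool, which borrows from a third, and so on. The demand shrinks from each pool to the next, and the recursion dies out.

### 3.1 An Unbiased Offline Evaluator

The evaluator uses two scalar procedures. The first turns Gaussians into a click. Its existence, without the explicit dependence on $\epsilon$, follows from [17]. The Appendix gives a direct proof.

**Lemma 1.** *There is a procedure $\mathtt{Sign}_\epsilon$ that, from independent $\mathcal N(m,1)$ samples with unknown $|m|\le1-2\epsilon$, returns a sign of mean $m$. The number of samples it uses has scale $C\kappa$.*

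Let $b$ be this scale for $\epsilon=1/4$. The second procedure turns a click into a Gaussian.

**Lemma 2.** *There are a universal constant $C_1\ge1$ and, for each $\sigma\in(0,1/2]$, a procedure $\mathtt{Convert}_\sigma$ with the following property. It receives one random variable $r\in[0,1]$ of unknown mean $p$, and may request samples from $\mathcal N(\sigma p,1)$ that are independent of $r$ and of each other. Its output has distribution $\mathcal N(\sigma p,1)$, and the number $N$ of requests satisfies*

$$\mathbf E\big[e^{N/b}-1\big]\le C_1\sigma .$$

*In particular, $\Pr(N\ge1)\le bC_1\sigma$.*

For small $\sigma$, the procedure thus produces many more Gaussians than it consumes.

*Proof.* Put $\mu=\sigma p$ and let $\gamma$ be the standard normal density. The target density is $\gamma(y)e^{\mu y-\mu^2/2}$. Since $|\mu|\le1/2$, $\mathtt{Sign}_{1/4}$ supplies independent signs of mean $\mu$, each at a cost of scale $b$. We first build a nonnegative unbiased estimator of $e^{\mu y-\mu^2/2}$ that is usually close to $1$.

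Fix $y\in\mathbb R$ and $s\in[0,1]$. Draw a Poisson$(2s|y|)$ number of signs and, independently, a Poisson$(s^2)$ number of products of two fresh signs. Set $E_s=e^{s|y|+s^2/2}$ if all the single signs equal $\operatorname{sgn}y$ and all the products equal $-1$. Otherwise set $E_s=0$. The two conditions have probabilities $e^{-s|y|+s\mu y}$ and $e^{-s^2(1+\mu^2)/2}$, so

$$\mathbf EE_s=e^{s\mu y-s^2\mu^2/2}.$$

Let $\Gamma=\Gamma(y)=(|y|+1)e^{|y|+1/2}$. With $s$ uniform on $[0,1]$ and $\xi$ a fresh sign, define

$$W=\begin{cases}1+\sigma r\,(y-s\xi)E_s&\text{if }\sigma\Gamma\le1,\\ E_1&\text{otherwise.}\end{cases}$$

In both cases $\mathbf EW=e^{\mu y-\mu^2/2}$. In the first case this follows from

$$e^{\mu y-\mu^2/2}=1+\int_0^1\mu(y-s\mu)\,e^{s\mu y-s^2\mu^2/2}\,ds .$$

In the first case $|W-1|\le\sigma\Gamma\le1$, and in the second $0\le W\le\Gamma<\sigma\Gamma^2$. Since $\Gamma\ge1$, we always have

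$$w_-(y)\le W\le w_+(y),\qquad w_-=\max\{0,1-\sigma\Gamma^2\},\qquad w_+=1+\sigma\Gamma^2 .$$

The procedure draws $y$ from the known density $\gamma w_+/Z$, where $Z=\int\gamma w_+\ge1$. It then draws $U$ uniformly from $(0,w_+(y))$.

- If $U\le w_-(y)$, it returns $y$ and requests nothing.
- Otherwise it computes $W$. It returns $y$ if $U\le W$, and one freshly requested sample if $U>W$.

The proposal is accepted with conditional probability $\mathbf EW/w_+(y)$. Accepted proposals therefore have subprobability density $\gamma(y-\mu)/Z$. The fresh sample contributes $(1-1/Z)\gamma(y-\mu)$. Hence the output is $\mathcal N(\mu,1)$.

Requests occur only on the event $U>w_-(y)$, on which $y$ has subprobability density at most $2\sigma\Gamma^2\gamma$. Given $y$ and $U$, the number of signs needed is drawn independently of the signs themselves. It is stochastically at most $1+P_1+2P_2$, where $P_1$ and $P_2$ are independent Poisson variables with means $2|y|$ and $1$. Allowing for the final fresh sample,

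$$\mathbf E[e^{N/b}\mid y,U]\le e\cdot\mathbf E\,2^{1+P_1+2P_2}=2e^{4+2|y|}.$$

The bound follows with $C_1=4e^4\int\Gamma^2e^{2|y|}\gamma\,dy<\infty$. The last claim uses $e^{1/b}-1\ge1/b$. ∎

Fix a power of two $\sigma_0\le1/(16bC_1)$, and let $\sigma_k=2^{-k}\sigma_0$. The evaluator keeps one pool $(V_k,S_k)$ for each level $k=0,1,2,\dots$. Here $V_k$ is a $d\times d$ matrix and $S_k$ is a vector, both initially zero. Level $k$ is meant to answer a query $\phi$ with a fresh $\mathcal N(\sigma_k\theta^\top\phi,1)$ sample. We write $V^+$ for the pseudoinverse of $V$.

**Algorithm 1** `Linear_Evaluator`$(\mathsf A,T)$

1. Set $h_0\leftarrow\emptyset$. For $t=1,\dots,T$, do steps 2–4.
2. Let $x_t$ be the context of the next unread event. Set $a_t\leftarrow\mathsf A(h_{t-1},x_t)$.
3. Run $\mathtt{Sign}_\epsilon$ to get a sign $\xi$. Form each sample it needs by summing $4/\sigma_0^2$ calls of $\mathtt{Query}_0(\phi_t)$, multiplying by $\sigma_0/2$, and subtracting $1$.
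4. Append $(x_t,a_t,(1+\xi)/2)$ to the history.
5. Output $h_T$.

**Algorithm 2** $\mathtt{Query}_k(\phi)$

1. While $V_k\not\succeq\phi\phi^\top$, make a *deposit*:
   - Read the next unread event, with features $\psi$ and payoff $r$.
   - Set $y\leftarrow\mathtt{Convert}_{\sigma_k}(r)$. Answer each of its requests with half the sum of four calls of $\mathtt{Query}_{k+1}(\psi)$.
   - Set $V_k\leftarrow V_k+\psi\psi^\top$ and $S_k\leftarrow S_k+y\psi$.
2. Draw $y\sim\mathcal N(\phi^\top V_k^+S_k,\ 1-\phi^\top V_k^+\phi)$.
3. Set $V_k\leftarrow V_k-\phi\phi^\top$ and $S_k\leftarrow S_k-y\phi$. Return $y$.

The pools are kept separate for a reason. The output of $\mathtt{Convert}$ need not be Gaussian once we condition on how much it borrowed, so its borrowing must not affect the pool into which it deposits.

**Theorem 3.** *For every world and log as in Section 2.1, every algorithm $\mathsf A$ and every $T$, Algorithm 1 stops almost surely, and its output has the online distribution of $h_T$. Moreover, with a universal constant $C$:*

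1. *the expected number of events read satisfies*
$$\mathbf EL\le T+C\kappa\big(\mathbf E\Lambda+B\ln^2(2BT)\big);$$
2. *for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L\le T+C\kappa\big(\Lambda+B\ln^2(2BT/\delta)\big).$$

The number of arms does not appear, and $\mathsf A$ may play arms that the logging policy never plays. The evaluator is not told $\Sigma$, $B$ or the logging probabilities. In the second bound, $\Lambda$ is computed from the simulated history, so the cost adapts to the run.

*Proof.* We may replace $\phi$ by $\Sigma^{-1/2}\phi$ and $\theta$ by $\Sigma^{1/2}\theta$, since this changes neither the tests nor the answers in Algorithm 2. Thus $\Sigma=I$, and all feature vectors have squared norm at most $B$. The next unread event is always independent of the past. We may therefore give Algorithm 1 and each level a private i.i.d. stream and private random coins.

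Call a level *ideal* if it is replaced by an oracle that knows $\theta$ and answers each query $\phi$ with a fresh $\mathcal N(\sigma_k\theta^\top\phi,1)$ sample. The *depth-$M$ system* is the evaluator with level $M$ made ideal.

*Step 1: the depth-$M$ system is exact.* Suppose level $k+1$ is ideal. Let a client, whose randomness is independent of levels $k$ and $k+1$, send adaptive queries to level $k$. Each query is answered after finitely many deposits, by the law of large numbers.

Half the sum of four answers from level $k+1$ is $\mathcal N(\sigma_k\theta^\top\psi,1)$. By Lemma 2, each deposited $y$ has this distribution given $\psi$ and everything before that deposit.

Let $\mathcal G$ be generated by the client's randomness, the feature vectors in the stream of level $k$, and the answers of level $k$ so far. The matrix $V_k$ and the choice of the next operation are $\mathcal G$-measurable. We claim that after every operation

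$$S_k\mid\mathcal G\ \sim\ \mathcal N(\sigma_kV_k\theta,\ V_k). \tag{4}$$

This holds initially, and deposits preserve it.

Now consider an answer, and let $V'=V_k-\phi\phi^\top\succeq0$. Take independent variables $Y\sim\mathcal N(\sigma_k\theta^\top\phi,1)$ and $S'\sim\mathcal N(\sigma_kV'\theta,V')$. Then $S=S'+Y\phi$ has the distribution in (4). Since $\phi$ lies in the range of $V_k$, Gaussian conditioning gives

$$Y\mid S\ \sim\ \mathcal N(\phi^\top V_k^+S,\ 1-\phi^\top V_k^+\phi).$$

This is the rule used by Algorithm 2. So, given $\mathcal G$, the pair $(y,S_k-y\phi)$ is distributed as $(Y,S')$. The answer has the ideal conditional distribution, and (4) survives conditioning on it.

Thus level $k$ is indistinguishable from an ideal level to its client. Apply this for $k=M-1,\dots,0$. For every $k<M$, the joint distribution of Algorithm 1, levels $0,\dots,k$, and the queries they send to level $k+1$ is the same as if level $k+1$ were ideal. Likewise, Algorithm 1 behaves as if level $0$ were ideal. It therefore feeds $\mathtt{Sign}_\epsilon$ with independent $\mathcal N(2\theta^\top\phi_t-1,1)$ samples. By Lemma 1, its payoffs obey (1). The depth-$M$ system is exact.

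*Step 2: the demand shrinks.* Fix $\delta$ and put

$$\ell=\ln(2BT/\delta),\qquad M=\lceil C_2\ln(2\kappa BT/\delta)\rceil,\qquad s=\ln(8Md/\delta),$$

where the universal constant $C_2\ge1$ is chosen in Step 3. Note that $\ell\le M$ and $1\le s\le4M$. In the depth-$M$ system, let $n_k$ be the number of events read by level $k$. Let $q_k$ be the top eigenvalue of $\sum\phi\phi^\top$, where the sum runs over all queries to level $k$, with multiplicity.

We apply (2) in three ways, padding finite sequences with zero matrices. By Step 1, each application may treat the next level as ideal.

First, given the past and $\phi_t$, the number $N_t$ of queries made by Algorithm 1 in trial $t$ has scale $b_0=C\kappa$. By (3), we may take $X_t=N_t\phi_t\phi_t^\top/(b_0B)$ and $A_t=\phi_t\phi_t^\top/B$. With probability at least $1-\delta/4$,

$$q_0\le b_0\big(\Lambda+B\ln(4d/\delta)\big). \tag{5}$$

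Second, let $\psi_1,\psi_2,\dots$ be the features in the stream of level $k$. Take $X_i=-\psi_i\psi_i^\top/B$ and $A_i=-I/(2B)$. With probability at least $1-de^{-s}$,

$$\lambda_{\min}\Big(\sum_{i\le n}\psi_i\psi_i^\top\Big)\ge \frac n2-Bs\qquad\text{for all }n.$$

If $n_k\ge1$, the last deposit was made because the Gram matrix of the first $n_k-1$ events failed to dominate that of the queries received so far. Its least eigenvalue is then below $q_k$. Hence

$$n_k\le2q_k+3Bs. \tag{6}$$

Third, let $N_i'$ be the number of requests made by $\mathtt{Convert}$ in the $i$-th deposit of level $k$. By Lemma 2 and (3), we may take $X_i=N_i'\psi_i\psi_i^\top/(bB)$ and $A_i=C_1\sigma_kI/B$. Each request causes four queries. So, with probability at least $1-de^{-s}$,

$$q_{k+1}\le4b\,(C_1\sigma_kn_k+Bs)\le\frac{n_k}4+4bBs. \tag{7}$$

Let $F$ be the event that (5) holds and that (6) and (7) hold for all $k<M$. Then $\Pr(F)\ge1-\delta/2$. On $F$ we have $n_{k+1}\le n_k/2+(8b+3)Bs$ for $k+1<M$, and therefore

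$$n_k\le 2^{-k}C\kappa(\Lambda+B\ell)+CBM\qquad(0\le k<M). \tag{8}$$

The constants in (8) do not depend on $C_2$.

*Step 3: the recursion dies out.* Since $\Lambda\le BT$, on $F$ we have $n_{M-1}\le\bar n$, where $\bar n=\lceil C\kappa BTM\rceil$. By Lemma 2, the probability that one of the first $\bar n$ deposits of level $M-1$ makes a request is at most

$$\bar n\,bC_1\sigma_{M-1}\le\bar n\,2^{-M}.$$

This is at most $\delta/2$ when $C_2$ is large enough. So, with probability at least $1-\delta$, the event $F$ holds and level $M$ is never queried.

On that event, the real evaluator and the depth-$M$ system, run on the same streams and coins, do exactly the same thing. The real evaluator thus stops with probability at least $1-\delta$, and its output is within total variation distance $\delta$ of the online distribution. The real evaluator does not depend on $\delta$. Letting $\delta\to0$ proves that it stops almost surely and is exact.

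On the same event, summing (8) gives

$$L=T+\sum_{k<M}n_k\le T+C\kappa(\Lambda+B\ell)+CBM^2 .$$

Since $\ell\ge\ln2$ and $M^2\le C(\ell^2+\ln^2\kappa)\le C\kappa\ell^2$, this is the second bound. Integrating the tail of $L-T-C\kappa\Lambda$ gives the first. ∎

The proof also shows that each deposit causes $O(1)$ queries to the next level in expectation. The expected total number of queries and deposits is therefore $O(\kappa T+\mathbf EL)$. Each takes $O(d^3)$ expected operations, assuming exact real arithmetic and standard random variates.

A coverage condition makes the comparison with replay direct.

**Corollary 4.** *Suppose $\mathbf E[\phi_t\phi_t^\top\mid h_{t-1}]\preceq c\,\Sigma$ for all $t$, with $c\ge1$. Then*

$$\mathbf EL\le C\kappa\big(cT+B\ln^2(2B)\big).$$

Under uniform logging the condition always holds with $c=K$. It can hold with a far smaller $c$, as Section 4 shows.

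*Proof.* Normalize $\Sigma=I$. Apply (2) with $X_t=\phi_t\phi_t^\top/B$ and $A_t=2cI/B$, and integrate the tail. This gives $\mathbf E\Lambda\le2cT+B\ln(ed)$. Considering $T\le4B^2$ and $T>4B^2$ separately gives

$$B\ln^2(2BT)\le C\big(T+B\ln^2(2B)\big). \tag{9}$$

Now use Theorem 3. ∎

### 3.2 Sample Complexity Lower Bounds

We next ask whether another exact evaluator could read much less. The following theorem applies to all of them, including those designed for one particular algorithm.

**Theorem 5.** *For every algorithm, every exact evaluator for it, and every world and log with $\theta$ in the interior of $\Theta$,*

$$\mathbf EL\ge\tfrac12\big(\epsilon^2\,\mathbf E\Lambda-B\ln(ed)\big).$$

*If the context is not almost surely constant, then also $\mathbf EL\ge T$.*

Suppose that contexts are nonconstant and $T\ge B\ln^2(2B)$. By Theorem 3, Theorem 5 and (9), Algorithm 1 reads on average at most $C\kappa/\epsilon^2$ times as many events as any exact evaluator on the same instance. This factor depends only on the margin. The proof is a sequential form of the missing-information principle [15], together with Wald's likelihood-ratio argument [22].

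*Proof.* Assume $\mathbf EL<\infty$ and normalize $\Sigma=I$. Consider a second world whose one-event likelihood ratio to the true world is bounded above and below. Let $R_n$ be the likelihood ratio of the first $n$ logged events, and let $\rho(h_T)$ be that of an online history.

For any set $H$ of histories, exactness in both worlds shows that $\mathbf E[R_L\mathbf 1\{h_T\in H\}]$ and $\mathbf E[\rho(h_T)\mathbf 1\{h_T\in H\}]$ both equal the probability of $H$ in the second world. Thus $\mathbf E[R_L\mid h_T]=\rho(h_T)$, and Jensen's inequality gives

$$\mathbf E[\ln R_L\mid h_T]\le\ln\rho(h_T). \tag{10}$$

Let $\pi_i$ and $\pi'_t$ be the true probabilities of the payoffs observed in logged event $i$ and in trial $t$. Both lie in $[\epsilon,1]$. Apply (10) to $\theta+su$ and $\theta-su$, for a vector $u$ and small $s>0$, and add the results:

$$\mathbf E\Big[\sum_{i\le L}\ln\Big(1-\frac{s^2(u^\top\psi_i)^2}{\pi_i^2}\Big)\ \Big|\ h_T\Big]\le\sum_{t\le T}\ln\Big(1-\frac{s^2(u^\top\phi_t)^2}{\pi_t'^2}\Big).$$

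Divide by $-s^2$ and let $s\to0$. Dominated convergence applies because the features are bounded and $\mathbf EL<\infty$. Using a countable dense set of vectors $u$, we obtain, almost surely,

$$\sum_{t\le T}\phi_t\phi_t^\top\ \preceq\ \epsilon^{-2}\,\mathbf E\Big[\sum_{i\le L}\psi_i\psi_i^\top\ \Big|\ h_T\Big]. \tag{11}$$

By convexity of $\lambda_{\max}$, it follows that $\epsilon^2\mathbf E\Lambda\le\mathbf E\lambda_{\max}(\sum_{i\le L}\psi_i\psi_i^\top)$. Inequality (2), with $X_i=\psi_i\psi_i^\top/B$ and $A_i=2I/B$, bounds the right side by $2\mathbf EL+B\ln(ed)$. This proves the first claim.

For the second claim, keep $\theta$ and reweight the context distribution by a nonconstant density $f$ with values in $[1/2,2]$. Take expectations in (10). Wald's identity gives $\mathbf EL\cdot\mathbf E\ln f\le T\,\mathbf E\ln f$. Since $\mathbf E\ln f<0$, we get $\mathbf EL\ge T$. ∎

Taking expectations in (11) and using Wald's identity also gives

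$$\epsilon^2\,\mathbf E\sum_{t\le T}\phi_t\phi_t^\top\preceq(\mathbf EL)\,\Sigma. \tag{12}$$

This justifies two statements in the Introduction. For $K$ unrelated arms, logged uniformly, and an algorithm that always plays the first arm, (12) with $\epsilon=1/4$ gives $\mathbf EL\ge KT/16$. For a single click at a prescribed feature vector $\phi$, it gives $\mathbf EL\ge\epsilon^2\phi^\top\Sigma^{-1}\phi$.

In view of (12), one might hope that the additive term in Corollary 4 is an artifact of the recursion. The following example shows that $B\ln^2(2B)$ cannot be replaced by $B^{1-\alpha}$ for any $\alpha>0$.

**Example 6.** Let the context be uniform on $\{1,\dots,d\}$. There are two arms, with $\phi(x,1)=e_x$ and $\phi(x,2)=2e_x$. Take $\epsilon=1/4$, so that $\Theta=[1/4,3/8]^d$. The log always plays arm 1 and the algorithm always plays arm 2. Then $c=4$ and $B=4d$. Between any two parameters, the Kullback–Leibler divergence of a trial is at most a universal constant times that of a logged event. Nevertheless, for every $\alpha\in(0,1)$ and all large $d$, every exact evaluator has

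$$\sup_{\theta\in\Theta}\mathbf EL>d^{1-\alpha},$$

even when $T=1$.

To see this, suppose the claim fails along a sequence $d\to\infty$. Let $n=\lceil d^{1-\alpha/2}\rceil$ and fix an integer $j>2/\alpha$. Let $F$ be the event that $L\le n$ and no context occurs more than $j$ times among the first $n$ events. Uniformly in $\theta$,

$$\Pr(F^c)\le d^{-\alpha/2}+d(n/d)^j\to0 .$$

Draw the coordinates of $\theta$ independently and uniformly from $[1/4,3/8]$, and define

$$g(p)=\sum_{x=1}^d\Pr\big(F,\ \text{the first simulated trial has context }x\text{ and no click}\ \big|\ \theta_x=p\big).$$

In the $x$-th term, condition on the first $n$ contexts, the evaluator's coins, and the logged payoffs at other contexts. The event then depends on at most $j$ independent Bernoulli$(p)$ variables. So $g$ is a polynomial of degree at most $j$ that is nonnegative on all of $[0,1]$.

Exactness gives $g(p)\le1-2p$ on $[1/4,3/8]$, and the average of $1-2p-g(p)$ over this interval is at most $\Pr(F^c)$. Hence $g\to1-2p$ in $L^1[1/4,3/8]$. The degree is bounded, so the coefficients converge as well. Then $g(1)\to-1$, a contradiction.

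## 4 Case Study

We work out the bounds for two recommendation problems. The margin $\epsilon$ is fixed throughout.

### 4.1 A Fresh Pool of Articles at Every Visit

Suppose each context presents $K\ge2$ articles with features $\phi(x,a)=(1,z_a)$, where $d\ge2$ and $z_1,\dots,z_K$ are independent and uniform on $\{-1,1\}^{d-1}$. The log may choose an article uniformly, or it may always show the first one. In both cases $\Sigma=I$ and $B=d$.

For a unit vector $u$, each $u^\top\phi(x,a)$ has mean of absolute value at most $1$ and is sub-Gaussian with variance proxy at most $1$. For every algorithm, therefore,

$$\mathbf E[(u^\top\phi_t)^2\mid h_{t-1}]\le\mathbf E\max_a\,(u^\top\phi(x,a))^2\le C\ln K .$$

Corollary 4 and (12) give the following comparison.

| Exact method | Logging policy | Expected number of events |
|---|---|---|
| Replay [12] | uniform | $KT$ |
| A separate batch for each prescribed click | either | $\Omega(dT)$ |
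| Algorithm 1 | either | $O(T\ln K+d\ln^2d)$ |

The cost of Algorithm 1 stays at $O(T\ln K)$ for all dimensions up to order $T/\ln^2T$.

### 4.2 Pages with Several Positions

Suppose a page has $m$ positions, each filled from its own list of $n\ge2$ articles. Only one click indicator is recorded for the page, and its probability is a sum of contributions from the positions. There are $K=n^m$ arms, while $d=m(n-1)+1$.

Let the log be uniform over pages. Permuting the articles within positions acts linearly on the features, preserves $\Sigma$, and can map any page to any other. All pages thus have the same leverage $\phi^\top\Sigma^{-1}\phi$, which must equal its mean $d$. So $B=d$ and $\Lambda\le dT$. By Theorem 3 and (9), any algorithm can be evaluated exactly from

$$O\big(mn\,(T+\ln^2(mn))\big)$$

events on average, where replay needs $n^mT$. A saving of this kind was known for estimating the value of a fixed policy [20]. Here it holds for the full distribution of a learning run.

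## 5 Conclusions and Future Work

Under a linear click model, the exactness guarantee of replay requires neither randomized logs nor a cost proportional to the number of arms. Up to a factor that depends only on the margin and an additive term nearly linear in the leverage, the optimal cost with nonconstant contexts is $T+\mathbf E\Lambda$, at every horizon and in every dimension.

The result has limits. It relies on model (1), whereas replay needs no payoff model. Our universal constants are very large, so the gain is in order of growth, and we make no empirical claim. The upper and lower bounds differ by a power of $1/\epsilon$, which matters when clicks are rare. Closing that gap is one direction for further work. Another is the logistic model, where Lemma 2 does not apply directly because a click is no longer an unbiased estimate of the linear score.

## References

[1] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12, 2006.

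[2] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[3] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[4] Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

[5] M. Dudík, D. Erhan, J. Langford, and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.

[6] O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Annals of Statistics*, 2, 1974.

[7] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

[8] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[9] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

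[10] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.

[11] L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

[12] L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011. arXiv:1003.5956.

[13] Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

[14] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[15] T. A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44, 1982.

[16] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

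[17] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[18] O. Nicol, J. Mary, and P. Preux. Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. *ICML*, 2014.

[19] S. Praharaj, C.-Y. Chang, K. Khamaru, and K. W. Zhang. Bandit simulation for average reward inference. arXiv:2606.00913, 2026.

[20] A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose, and I. Zitouni. Off-policy evaluation for slate recommendation. *NIPS*, 2017.

[21] J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

[22] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

## Appendix

We prove Lemma 1 in three steps.

**Composing costs.** Suppose a procedure makes $N$ calls to independent runs of a subroutine, where $N$ is a stopping time of scale $b_1$ and the cost of one run has scale $b_2$. Then the total cost has scale $2b_1b_2$.

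Indeed, let $D_n$ be the cost of the first $n$ runs. Jensen's inequality gives $\mathbf Ee^{D_1/(b_1b_2)}\le2^{1/b_1}$, so $e^{D_n/(b_1b_2)}2^{-n/b_1}$ is a nonnegative supermartingale. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathbf Ee^{D_N/(2b_1b_2)}\le\big(\mathbf E\,2^{N/b_1}\big)^{1/2}\le2 .$$

**A sign from bounded samples.** Let $U_1,U_2,\dots$ be i.i.d. with $|U_i|\le3$ and mean $m$, where $|m|\le1-2\epsilon$. We produce a sign of mean $m$ from a number of these samples that has scale $C\kappa$.

Put $\eta=\epsilon/64$, and start with $v_+=v_-=\epsilon$ and $w=1$. In step $i$, set

$$\beta_i=\min\{\eta v_+,\ \eta v_-,\ w\},\qquad v_\pm\leftarrow v_\pm+\beta_i(1-\epsilon\pm U_i),\qquad w\leftarrow w-\beta_i .$$

Stop after the step $N$ at which $w$ reaches $0$.

A step multiplies $v\in\{v_+,v_-\}$ by $1+z$, where $|z|\le4\beta_i/v\le4\eta<1/2$. So $v_\pm$ stay positive. Given the past, $\mathbf Ez\ge\epsilon\beta_i/v$ and $2z^2\le32\eta\beta_i/v=\epsilon\beta_i/(2v)$. Since $1/(1+z)\le1-z+2z^2$, the conditional mean of the new value of $1/v$ is at most

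$$\frac1v\Big(1-\frac{\epsilon\beta_i}{2v}\Big).$$

Whether step $i$ is the last is known before $U_i$ is drawn. In every other step $\beta_i=\eta\min\{v_+,v_-\}$, so the conditional mean of $\Psi=1/v_++1/v_-$ is at most $1-\epsilon^2/256$ times its previous value. Initially $\Psi=2/\epsilon$. Also $v_++v_-=2\epsilon+2(1-\epsilon)(1-w)\le2$, so $\Psi\ge2$ throughout. Hence

$$\Pr(N>n)\le\epsilon^{-1}e^{-\epsilon^2n/256},$$

and $N$ has scale $C\kappa$.

Let $Z=\sum_{i\le N}\beta_iU_i$. The weights are predictable and nonnegative and sum to $1$, so $\mathbf EZ=m$. At the end $v_\pm=1\pm Z$, so $|Z|<1$. Return $+1$ with probability $(1+Z)/2$ and $-1$ otherwise.

**Bounded samples from Gaussians.** If $X\sim\mathcal N(m,1)$ with $|m|\le1$, then $2e^{1/32}\sin(X/4)$ is bounded by $3$ in absolute value and has mean $m'=2\sin(m/4)\in[-1/2,1/2]$. The previous step, with margin $1/4$, turns such samples into signs of mean $m'$ at a cost of universal scale.

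Now

$$m=4\arcsin(m'/2)=\sum_{j\ge1}c_j\,(m')^j,\qquad 0\le c_j\le4\cdot2^{-j},\qquad\sum_jc_j=\frac{2\pi}3 .$$

Draw $j$ with probability proportional to $c_j$, and let $U$ be $2\pi/3$ times the product of $j$ independent signs of mean $m'$. Then $|U|\le3$ and $\mathbf EU=m$. By the composition rule, the cost of $U$ has universal scale.

Finally, apply the previous step with margin $\epsilon$ to independent copies of $U$. The result is a sign of mean $m$, and its total cost has scale $C\kappa$. ∎
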